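# ON THE LIMITS OF UNIFORMLY OPTIMAL PAGE REPLACEMENT WITH AN INDEPENDENT REFERENCE STRING

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper asks for which costs a single page replacement strategy can be best for all reference distributions at once. A program has $n$ pages, and the first level of a two-level memory holds $m$ of them, $1\le m<n$. A reference to a page on the second level is a *page fault*. The references $\eta_1,\ldots,\eta_N$ are independent, with a common distribution $p$.

Optimal demand paging for known $p$ goes back to Aho, Denning and Ullman [1]. For unknown $p$, Arató, Benczúr and Krámli [3], continuing [4], proved that the least frequently used (LFU) strategy is optimal among *symmetric* strategies, those which ignore the names of the pages. This holds for every $p$ and $N$. Hence nothing is gained by knowing the probabilities unless one also knows which page has which. They treat two extreme loss functions. In case A faults are charged and page exchanges are free. In case B exchanges are charged and every referenced page must enter the first level.

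We consider a family containing both cases. A fault costs $a$, serving a reference from the second level costs a further $b$, and an exchange costs $c$. Let $\Gamma_N$ be the smallest number such that one strategy comes within $\Gamma_N$, for every $p$, of the best symmetric strategy for that $p$. For fixed $n,m,a,b,c$ and $N\to\infty$ we obtain a complete classification.

| Region | Prices $a,b,c\ge0$ | $\Gamma_N$ |
|---|---|---|
| I | $c=0$; or $c=b$; or $a=b=0$; or $a=0$, $b\ge2c$ | $0$ |
| II | $c>b$ and $a+b>0$ | of exact order $N^{1/6}$ |
| III | $0<c<b$, and either $a>0$ or $b<2c$ | of exact order $N^{1/2}$ |

Region I is trivial or reduces to [3]. Everywhere else the theorem of [3] fails for large $N$, and no other strategy can take the place of LFU. In particular, adding any positive exchange cost to case A forces a loss of order $N^{1/6}$. This order is attained by rearranging the memory according to LFU at the moments $1,8,27,64,\ldots$

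Later work on unknown distributions mostly measures regret against the best fixed memory content. Bura *et al.* [5] bound the regret of LFU in terms of the gaps between the probabilities. Faizal *et al.* [8] give such bounds with exchange costs or prescribed updating times. Mukhopadhyay and Sinha [10] obtain regret $O(\sqrt N)$ with exchange costs, and the effect of few switches on regret is studied in [2], [6]. In region II these results give only $\Gamma_N=O(\sqrt N)$. Lower bounds for regret say nothing about $\Gamma_N$, since they apply equally to case A, where $\Gamma_N=0$.

Comparison with a rule that knows the parameters up to a permutation is familiar from compound decision theory [9] and distribution estimation [11]. The strategy of § 4 uses the cube-root law for a band of inaction, known for diffusions with given parameters (Dixit [7]).

In § 1 we give the model and settle region I. In § 2 we find how many faults must be paid for saving exchanges, and deduce the result for region II. Region III is treated in § 3. In § 4 we determine the asymptotic constants for two pages, one of them by a variational formula.

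## 1. The cases of exact optimality

Let $d_t$ be the set of the $n-m$ pages on the second level after the $t$th reference. The choice of $d_0$ is free of charge. Having seen $\eta_t$, a strategy passes from $d_{t-1}$ to a set $d'_t$, serves the reference, and passes to $d_t$. Its loss is

$$X_t=a\,1\{\eta_t\in d_{t-1}\}+b\,1\{\eta_t\in d'_t\}+c\,\bigl(|d'_t\setminus d_{t-1}|+|d_t\setminus d'_t|\bigr).\tag{1}$$

Case A is $a=1$, $b=c=0$. Case B is $a=0$, $c=1$, with $b$ prohibitively large. A strategy $\delta$ may be randomized and may depend on $N$. We write $R_N(\delta,p)=E\sum_{t=1}^NX_t$ for its risk, and $F_N(\delta,p)$ and $K_N(\delta,p)$ for its expected numbers of faults and exchanges. The letter $C$ denotes positive constants, varying from line to line, which do not depend on $N$ or $p$.

DEFINITION 1. A strategy is *symmetric* if renaming the pages in the reference string changes the joint distribution of its decisions by the same renaming. The least risk of a symmetric strategy at $p$ is denoted by $V_N(p)$.

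DEFINITION 2. The *deficiency* of the problem is

$$\Gamma_N=\min_\delta\max_p\,[R_N(\delta,p)-V_N(p)].\tag{2}$$

The extrema exist because every strategy is a mixture of finitely many nonrandomized ones. Applying a strategy after a uniformly random renaming makes it symmetric and averages its risk over the permutations of $p$. Therefore $V_N(p)$ is the Bayesian risk of [3], and the minimum in (2) is attained by a symmetric strategy. Thus $\Gamma_N\ge0$, with equality exactly when one symmetric strategy is optimal for all $p$.

Let $f_i(t)$ be the number of references to page $i$ up to time $t$. We use two results of [3] (Lemma 1 and Theorems 1–3; see also [4]). They are stated there for distinct probabilities and extend to all $p$ by continuity.

**(A)** Among symmetric rules choosing a set $d$ of $n-m$ pages from $\eta_1,\ldots,\eta_t$, every rule choosing least frequent pages minimizes $P(\eta_{t+1}\in d)$.

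**(B)** Among symmetric strategies with $\eta_t\notin d'_t=d_t$ for all $t$, LFU demand paging minimizes $K_N$.

Let $L_N(p)$ be the sum of the minima in (A) over $0\le t<N$. Then $F_N\ge L_N$ for every symmetric strategy.

If $c\ge b$, put $\alpha=a+b$ and $\gamma=c-b$. Every fault entails either the payment $b$ or an exchange, so

$$R_N\ge\alpha F_N+\gamma K_N.\tag{3}$$

Equality holds if the only exchanges are those which bring in a faulting page before it is served.

THEOREM 1. *In region* I *we have $\Gamma_N=0$ for all $N$.*

*Proof.* Throughout, $d_0$ is chosen and ties are broken uniformly at random. If $a=b=0$, make no exchanges. If $c=0$, always serve from the first level and let $d_t$ consist of least frequent pages. The risk is $aL_N$, which is minimal by (A).

If $c=b$, exchange a faulting page with a least frequent page of the first level whenever the former has become the more frequent of the two. By induction $d_t$ always consists of least frequent pages. The risk is $\alpha L_N$, which is minimal by (3).

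Finally let $a=0$, $b\ge2c$, and take any symmetric strategy. Whenever $\eta_t\in d'_t$, alter $d'_t$ by one random exchange bringing in $\eta_t$. Each alteration lengthens the path $d_0,d'_1,d'_2,\ldots$ by at most two exchanges and saves $b$. The altered path is a strategy of the kind considered in (B), with no greater risk. ∎

## 2. The case of expensive exchanges

For $q>2$ define a symmetric strategy $\delta^q$, independent of $N$, as follows. Draw one random order of the pages, to be used for breaking all ties. At the moments $t_k=\lfloor k^q\rfloor$, $k\ge0$, let $d_{t_k}$ consist of the least frequent pages. Make no other exchanges, so that $d'_t=d_{t-1}$.

LEMMA 1. *With $C$ depending only on $n$ and $q$, for all $p$ and $N$,*

$$F_N(\delta^q,p)\le L_N(p)+CN^{1/2-1/q},\qquad K_N(\delta^q,p)\le CN^{1/(2q)}.$$

*Proof.* Let $r_t$ be the minimum in (A) less $\min_dp(d)$. A rule may disregard its last observation, so $r_t$ is nonincreasing. Also

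$$0\le r_t\le E\sum_i|f_i(t)/t-p_i|\le\sqrt{n/t}.$$

Put $J=\lfloor N^{1/q}\rfloor$ and $\ell_k=(k+1)^q-k^q+1$. Monotonicity and summation by parts give

$$F_N-L_N\le\sum_{k=0}^J\ell_k(r_{t_k}-r_{t_{k+1}})\le\ell_0+\sum_{k=1}^J(\ell_k-\ell_{k-1})r_{t_k}\le C\sum_{k=1}^Jk^{q/2-2}.$$

This proves the first bound.

We next show that, for $s,l\ge1$, two given pages $i,j$ are ranked differently at times $s$ and $s+l$ with probability at most $C\sqrt{l/s}$. Let $Z_t=f_i(t)-f_j(t)$ have steps of mean $v\ge0$ and variance $\sigma^2$. If $\sigma=0$, the ranking does not change. Otherwise put $z=v\sqrt s/\sigma$.

If the largest atom of a step is $1-\zeta$, the Kolmogorov–Rogozin inequality [12] gives $\max_xP(Z_s=x)\le C(s\zeta)^{-1/2}$, with an absolute constant. Here $\sigma^2\le4\zeta$, since the steps lie in $\{-1,0,1\}$. Given $Z_{s+l}-Z_s$ and the order used for ties, exactly $|Z_{s+l}-Z_s|$ values of $Z_s$ produce a change. Its probability is therefore at most

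$$\frac{C(\sigma\sqrt l+vl)}{\sigma\sqrt s}=C\Bigl(\sqrt{l/s}+zl/s\Bigr).$$

This suffices if $z\le\sqrt{s/l}$. For larger $z$, note that a change requires $Z_s\le0$ or $Z_{s+l}\le0$. By Chebyshev's inequality this has probability at most $\min(1,2/z^2)\le2\sqrt{l/s}$.

The number of exchanges at time $t_{k+1}$ is at most the number of pairs ranked differently at $t_k$ and $t_{k+1}$. For $k\ge1$ its expectation is thus at most $Ck^{-1/2}$. Summing over $k\le J$, and adding at most $m$ exchanges at time $1$, proves the second bound. ∎

The converse rests on an inequality for following the sign of a random walk.

LEMMA 2. *Let $S_t$ be a random walk from $0$ whose steps equal $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. Let $u_t\in[-1,1]$ be such that, for each $t$, the steps after time $t$ are independent of $(S_j,u_j)_{j\le t}$. Then for integers $0\le s<t$ and real $h\ge0$,*

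$$\rho\,E\sum_{j=s}^{t-1}(|S_j|-u_jS_j)+\frac{2h^3}3E\sum_{j=s+1}^{t-1}|u_j-u_{j-1}|\ \ge\ \Bigl(h^2-\frac13\Bigr)(E|S_t|-E|S_s|)-2h^3.\tag{4}$$

*Proof.* Define the odd functions

$$\psi(x)=\int_0^x(h^2-y^2)_+\,dy,\qquad\omega(x)=\psi(x)-\tfrac12[\psi(x+1)+\psi(x-1)].$$

We have $|\psi|\le2h^3/3$ and $\psi(1)\ge h^2-1/3$. On $[0,\infty)$ the function $\psi$ is concave and $\psi(x)+x^3/3$ is convex. Hence $0\le\omega(x)\le x$ for integers $x\ge0$, and

$$|S_j|-u_jS_j\ge|\omega(S_j)|-u_j\omega(S_j).$$

The conditional mean of $\psi(S_{j+1})-\psi(S_j)$ is $-\rho\omega(S_j)$. Summation by parts gives

$$\rho\,E\sum_{j=s}^{t-1}u_j\omega(S_j)\le\frac{2h^3}3\Bigl(2+E\sum_{j=s+1}^{t-1}|u_j-u_{j-1}|\Bigr).$$

The conditional mean increment of $\psi(1)|S_j|-|\psi(S_j)|$ is $\rho|\omega(S_j)|$, also when $S_j=0$. Therefore

$$\rho\,E\sum_{j=s}^{t-1}|\omega(S_j)|\ge\psi(1)(E|S_t|-E|S_s|)-\frac{2h^3}3.$$

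Since $E|S_t|\ge E|S_s|$, the three inequalities give (4). ∎

Put $\rho=1/m$ and let $p^\varepsilon$ be the distribution

$$p_1=\frac{\rho(1+\varepsilon)}2,\qquad p_2=\frac{\rho(1-\varepsilon)}2,\qquad p_i=\rho\quad(3\le i\le m+1),$$

all other pages having probability zero. Write $E_\varepsilon$ for the corresponding expectation.

THEOREM 2. *There are $C_1,C_2>0$, depending only on $m$, with the following property. If $N\ge4$, $K\ge1$, and a strategy satisfies $K_N(\delta,p^0)\le K$, then for at least one of $\varepsilon=\pm N^{-1/2}$,*

$$F_N(\delta,p^\varepsilon)-L_N(p^\varepsilon)\ge C_1\frac{\sqrt N}{K^2}-C_2.\tag{5}$$

*Proof.* Let $S_t=f_1(t)-f_2(t)$ and $u_t=1\{2\in d_t\}-1\{1\in d_t\}$. At least one of the first $m+1$ pages lies in $d_t$, so

$$p^\varepsilon(d_t)\ge\rho(1-\varepsilon u_t)/2.$$

Let $|\varepsilon|\le1/2$. Except with probability $Ce^{-t/C}$, pages $1,2$ have positive frequencies, smaller than those of pages $3,\ldots,m+1$. On this event LFU attains equality above, and $u_t$ has conditional mean $\operatorname{sgn}S_t$. Thus for any strategy

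$$F_N-L_N\ge\frac{\rho\varepsilon}2\sum_{t<N}E_\varepsilon(\operatorname{sgn}S_t-u_t)-C.$$

The likelihood ratio of $p^\varepsilon$ to $p^0$ at time $t$ is

$$(1-\varepsilon^2)^{(f_1(t)+f_2(t))/2}e^{\lambda S_t},\qquad\tanh\lambda=\varepsilon.\tag{6}$$

For $\varepsilon\ge0$ we have $\sinh(\lambda|S_t|)\ge\varepsilon|S_t|$. Averaging over the two signs gives

$$\frac12\sum_\pm[F_N(\delta,p^{\pm\varepsilon})-L_N(p^{\pm\varepsilon})]\ge\frac{\rho\varepsilon^2}2\sum_{t<N}(1-\varepsilon^2)^{t/2}E_0(|S_t|-u_tS_t)-C.\tag{7}$$

Take $\varepsilon^2=1/N$, so that $(1-\varepsilon^2)^{t/2}\ge1/2$. Put $M=E_0|S_N|$, which is of order $\sqrt N$. We have $E_0\sum|u_t-u_{t-1}|\le2K$. Lemma 2 with $h=M/(8K)$ yields

$$\rho\,E_0\sum_{t<N}(|S_t|-u_tS_t)\ge h^2M-4Kh^3-\frac M3=\frac{M^3}{128K^2}-\frac M3.$$

Substitution in (7) proves (5). ∎

*Remark.* Fix $0<\beta<1/4$ and allow $O(N^\beta)$ expected exchanges, uniformly in $p$. By Theorem 2 and Lemma 1 with $q=1/(2\beta)$, the least possible value of $\max_p(F_N-L_N)$ has exact order $N^{1/2-2\beta}$.

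THEOREM 3. *For fixed $n,m$ and prices in region* II*, and all sufficiently large $N$,*

$$C^{-1}N^{1/6}\le\Gamma_N\le CN^{1/6}.$$

*The strategy $\delta^3$ attains the upper bound.*

*Proof.* The risk of $\delta^3$ is $\alpha F_N+cK_N$. By (3) and Lemma 1,

$$\alpha L_N(p)\le V_N(p)\le R_N(\delta^3,p)\le\alpha L_N(p)+CN^{1/6}.\tag{8}$$

This proves the upper bound.

Now let $\delta$ attain $\Gamma_N$. A single LFU rearrangement at time $\lceil\log^2N\rceil$ shows that $V_N(p^0)\le\alpha\rho N/2+C\log^2N$. Every strategy has $F_N\ge\rho N/2$ at $p^0$. Hence (3) gives

$$\gamma K_N(\delta,p^0)\le\Gamma_N+C\log^2N.$$

By (3) and (8) we also have $\alpha(F_N-L_N)\le\Gamma_N+CN^{1/6}$ at every $p$. Theorem 2 now implies

$$(\Gamma_N+C\log^2N)^2\,(\Gamma_N+CN^{1/6})\ge C^{-1}\sqrt N,$$

and the lower bound follows. ∎

## 3. The case of cheap exchanges

In region III put

$$\mu=a+c,\qquad\nu=a+\min(b,2c).$$

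Then $\mu<\nu<2\mu$ and $\nu-\mu\le c$. The least cost of a step with a fault is $\mu$. The least cost of such a step with $d_t=d_{t-1}$ is $\nu$. It now pays to keep a faulting page unless that page is rare enough, and the order of the frequencies does not reveal whether it is.

Let $\tilde p^{\,y}$ give probability $x=(1-y)/m$ to each of the pages $1,\ldots,m$, and probability $y\le x$ to page $m+1$. Put $d^*=\{m+1,\ldots,n\}$ and

$$\Delta(y)=\nu-\frac{2\mu x}{x+y},\qquad g(y)=\min\Bigl(\nu y,\frac{2\mu xy}{x+y}\Bigr).$$

The function $\Delta$ has a positive derivative. It vanishes at a point $y_*$ with $0<y_*<x_*=(1-y_*)/m$.

LEMMA 3. *For every strategy and $0\le y\le x$,*

$$R_N(\delta,\tilde p^{\,y})\ge Ng(y)-C+\begin{cases}\Delta(y)\sum_{t=1}^NP(\eta_t=m+1,\ d_t=d^*),&y\ge y_*,\\[4pt](x+y)|\Delta(y)|\sum_{t=1}^NP(\eta_t=m+1,\ d_t\ne d^*),&y\le y_*.\end{cases}$$

*Proof.* For $0\le H\le\nu-\mu$ put

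$$Y_t=X_t+H\,1\{d_t\ne d^*\}-H\,1\{d_{t-1}\ne d^*\}-(\nu-\mu-H)\,1\{\eta_t=m+1,\ d_t=d^*\}.\tag{9}$$

Suppose that $d_{t-1}=d^*$. Then $Y_t\ge\mu+H$ if $\eta_t=m+1$, and $Y_t\ge0$ otherwise.

Suppose that $d_{t-1}\ne d^*$, and choose $i\le m$ in $d_{t-1}$. Then $Y_t\ge\mu-H$ if $\eta_t=i$. Otherwise $Y_t\ge0$, because a return to $d^*$ costs at least $c\ge\nu-\mu$.

The conditional mean of $Y_t$ is therefore at least $y(\mu+H)$ in the first case and $x(\mu-H)$ in the second. For $y\ge y_*$ take $H=\mu(x-y)/(x+y)$. Both bounds equal $g(y)$, and $\nu-\mu-H=\Delta(y)$. For $y\le y_*$ take $H=\nu-\mu$. The bounds are then $g(y)$ and $g(y)+(x+y)|\Delta(y)|$. Summing over $t$, with the end terms absorbed in $C$, proves the lemma. ∎

Let $\Phi$ be the standard normal distribution function, and set

$$\kappa=\max_{\theta>0}\ \theta\int_0^1\Phi(-\theta\sqrt s)\,ds\approx0.265.$$

THEOREM 4. *For fixed $n,m$ and prices in region* III*, we have $\Gamma_N\le C\sqrt N$ and*

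$$\liminf_{N\to\infty}\frac{\Gamma_N}{\sqrt N}\ge\kappa\,(x_*+y_*)\,\Delta'(y_*)\,y_*^{3/2}(1-y_*)^{1/2}>0.\tag{10}$$

*Proof.* For $y$ near $y_*$, the first $\lceil\log^2N\rceil$ references identify the set $\{1,\ldots,m\}$ and the page $m+1$, except with probability $O(1/N)$. A symmetric strategy can then stay at $d^*$, at mean cost $\nu y$ per step. Alternatively it can retain $m-1$ randomly chosen pages of $\{1,\ldots,m\}$ and give the last place to whichever of the two remaining pages was referenced last. The mean cost per step then converges geometrically to $2\mu xy/(x+y)$. Hence, uniformly near $y_*$,

$$V_N(\tilde p^{\,y})\le Ng(y)+C\log^2N.\tag{11}$$

Fix $\theta>0$ and put $y_\pm=y_*\pm\theta\sqrt{y_*(1-y_*)/N}$. Let $\tau_t$ be the total variation distance between the two corresponding laws $P_\pm$ of the first $t$ references. For every strategy,

$$P_+(\eta_t=m+1,\ d_t=d^*)+P_-(\eta_t=m+1,\ d_t\ne d^*)\ge y_-(1-\tau_{t-1}).$$

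The binomial variable $f_{m+1}(t)$ is sufficient and has a monotone likelihood ratio. So the central limit theorem gives $1-\tau_t\to2\Phi(-\theta\sqrt s)$ as $t/N\to s>0$. Averaging the two inequalities of Lemma 3, subtracting (11), and maximizing the limit over $\theta$ proves (10).

For the upper bound we use the standard method of substituting an estimate for $p$. Let $v_k(d,p)$ be the least expected cost of $k$ steps from $d$ when $p$ is known. With $X$ the loss (1), the Bellman equation reads

$$v_k(d,p)=\sum_ip_i\min_{d',d''}\,[X(d,i,d',d'')+v_{k-1}(d'',p)].$$

The minimum varies by at most $a+b$ with $i$, and by at most $a+cm$ with $d$. By induction on $k$, the number $v_k(d,\hat p)$ is within $k(a+b)\|p-\hat p\|_1$ both of $v_k(d,p)$ and of the cost under $p$ of the Bellman strategy for $\hat p$.

On each interval $2^j<t\le\min(2^{j+1},N)$, use the Bellman strategy for the empirical distribution $\hat p$ of the first $2^j$ references. Since $E\|p-\hat p\|_1\le\sqrt{n2^{-j}}$, its expected cost on an interval of length $k$ is at most $\min_dv_k(d,p)+C2^{j/2}$. No strategy has expected cost below $\min_dv_k(d,p)$ there. Summing over $j$ gives $\Gamma_N\le C\sqrt N$. ∎

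## 4. The case of two pages

From now on $n=2$ and $m=1$. For a finitely supported probability distribution $\xi$ on $[0,\infty)$ put

$$M_j(s)=\int\theta^je^{-\theta^2s/2}\,\xi(d\theta),\qquad G(\xi)=\Bigl(\frac9{32}\Bigr)^{1/3}\int_0^1M_2(s)^{1/3}M_0(s)^{2/3}\frac{ds}{\sqrt{2\pi s}},$$

and define

$$\kappa_0=\Bigl(\frac9{32}\Bigr)^{1/3}\sup_\xi\int_0^1\bigl[M_2(s)^{1/3}M_0(s)^{2/3}-M_{2/3}(s)\bigr]\frac{ds}{\sqrt{2\pi s}}.\tag{12}$$

This constant is finite because $M_2(s)\le1/s$ and $M_0(s)\le1$. It is positive because Hölder's inequality is strict when $\xi$ has two atoms.

For prices in region II and $\xi$ supported in $[0,\sqrt N)$, consider the Bayesian excess risk

$$B_N(\xi)=\min_{\delta\ \mathrm{symmetric}}\int[R_N(\delta,p^\varepsilon)-\alpha L_N(p^\varepsilon)]\,\xi(d\theta),\qquad\varepsilon=\theta/\sqrt N.$$

LEMMA 4. *Uniformly in such $\xi$,*

$$N^{-1/6}B_N(\xi)=\alpha^{1/3}\gamma^{2/3}G(\xi)+o(1).$$

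*Proof.* If $\xi$ is concentrated at $0$, then $B_N=G=0$, so we exclude this case. We shall use that for $A,D>0$ and $h=(3\gamma D/(2\alpha A))^{1/3}$,

$$\frac{\alpha Ah^2}6+\frac{\gamma D}{2h}=\frac{\alpha Ah^2}2=\Bigl(\frac9{32}\Bigr)^{1/3}(\alpha A)^{1/3}(\gamma D)^{2/3}.\tag{13}$$

*Lower bound.* For two pages there is no exceptional event in the proof of (7), which therefore holds with $C=0$ for $0\le\varepsilon<1$. The average of (6) over the two signs is at least $(1-\varepsilon^2)^{t/2}$. By (3), the Bayesian excess risk of a symmetric strategy is at least

$$\frac\alpha2\sum_{t=0}^{N-1}A_tE_0(|S_t|-u_tS_t)+\frac\gamma2\sum_{t=1}^{N-1}D_tE_0|u_t-u_{t-1}|,$$

where $A_t=\int\varepsilon^2(1-\varepsilon^2)^{t/2}d\xi$ and $D_t=\int(1-\varepsilon^2)^{t/2}d\xi$.

Fix $J$ and divide time at the points $\lfloor jN/J\rfloor$. On a block $[s,t)$ replace the decreasing coefficients by $A_t,D_t$, and apply Lemma 2 with $h$ as in (13). The block contributes at least

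$$\Bigl[\Bigl(\frac9{32}\Bigr)^{1/3}(\alpha A_t)^{1/3}(\gamma D_t)^{2/3}-\frac{\alpha A_t}6\Bigr](E_0|S_t|-E_0|S_s|)-\frac{3\gamma}2.$$

For $t=\lfloor jN/J\rfloor$, $j\ge1$, we have $NA_t=M_2(j/J)+o(1)$ and $D_t=M_0(j/J)+o(1)$. This is uniform in $\xi$, because the integrands converge uniformly in $\theta$. Also $E_0|S_t|\sim\sqrt{2t/\pi}$.

After division by $N^{1/6}\alpha^{1/3}\gamma^{2/3}$ we thus obtain, up to a uniform $o(1)$, the integral $G(\xi)$ with $M_2^{1/3}M_0^{2/3}$ evaluated at the right end of each block. This function decreases and is at most $s^{-1/3}$. The replacement therefore changes the integral by at most $CJ^{-1/6}$. Letting $J\to\infty$ gives the lower bound.

*Upper bound.* Choose $d_0$ uniformly. At each moment $t$ with $S_t=0$, adopt an integer threshold $h=h_t\ge1$. Until the next zero of $S$, make an exchange only when the absent page leads in frequency by $h$. This occurs at a fault, and we make the exchange before service. Equality then holds in (3).

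Given $S_t=0$, each page is absent with probability $1/2$, by reflection of the past. The fault probability at such a moment is thus the same as for LFU. At other moments the two differ only while the leading page is absent. The difference is $\varepsilon$ if this is page $1$, and $-\varepsilon$ if it is page $2$. A path with positive endpoint is at least as probable as its mirror image. So each moment of an excursion contributes a nonnegative expected difference, and we may let the excursion continue beyond $N$.

Let $\varepsilon>0$. For the walk from $0$ with drift $\pm\varepsilon$, let $T_\pm$ be the first positive time at which it is outside $(0,h)$, and $Q_\pm$ the probability that it is then at $h$. The ruin formula and Wald's identity give

$$Q_++Q_-=\varepsilon\coth(\lambda h)\le\varepsilon\coth(\varepsilon h),\qquad\pm\varepsilon ET_\pm=hQ_\pm-\frac{1\mp\varepsilon}2.$$

Since $z\coth z\le1+z^2/3$, the expected excess of faults in one excursion is

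$$\frac\varepsilon2(ET_+-ET_-)=\frac{h(Q_++Q_-)-1}2\le\frac{\varepsilon^2h^2}6.$$

The probability of an exchange is $(Q_++Q_-)/2\le1/(2h)+\varepsilon/2$. Both bounds also hold for $\varepsilon=0$.

We have $\varepsilon\sum_{t<N}P_\varepsilon(S_t=0)\le1$, and $P_\varepsilon(S_t=0)\le\sqrt{2/(\pi t)}\,e^{-\varepsilon^2t/2}$ for even $t\ge2$. Taking $h_0=1$, we get

$$B_N(\xi)\le C+\sum_{\substack{2\le t<N\\t\ \mathrm{even}}}\sqrt{\frac2{\pi t}}\,\Bigl[\frac{\alpha M_2(t/N)h_t^2}{6N}+\frac{\gamma M_0(t/N)}{2h_t}\Bigr].$$

Choose $h_t$ as in (13), rounded upwards. Since $M_2(t/N)/N\le1/t$, rounding adds at most $Ct^{-7/6}$ to the $t$th term. Comparing the remaining decreasing sum with an integral gives

$$B_N(\xi)\le N^{1/6}\alpha^{1/3}\gamma^{2/3}G(\xi)+C,$$

with $C$ independent of $\xi$. ∎

THEOREM 5. *Let $n=2$, $m=1$, and let the prices be fixed. As $N\to\infty$,*

$$\Gamma_N\sim\kappa_0\,(a+b)^{1/3}(c-b)^{2/3}\,N^{1/6}\qquad\text{in region II},$$

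$$\Gamma_N\sim\kappa\,\frac{(2\mu-\nu)^{3/2}\nu^{1/2}}{2\mu}\,N^{1/2}\qquad\text{in region III}.$$

*Proof.* Consider region II, and let $\xi_\theta$ be the unit mass at $\theta$. Then $B_N(\xi_\theta)$ is the value of $V_N-\alpha L_N$ at $p^{\theta/\sqrt N}$. The symmetric strategies form a compact convex set on which the risk is linear, and the risk is continuous in $p$. The minimax theorem gives

$$\Gamma_N=\sup_\xi\Bigl[B_N(\xi)-\int B_N(\xi_\theta)\,\xi(d\theta)\Bigr],$$

where $\xi$ ranges over finitely supported distributions on $[0,\sqrt N)$. Lemma 4 and (12) yield the first assertion.

In region III we have $y_*=1-\nu/(2\mu)<1/2$ and $\Delta(y)=2\mu(y-y_*)$. The lower bound is (10). For the upper bound choose $d_0$ uniformly. Admit a faulting page, at cost $\mu$, if its relative frequency, counting the present reference, is at least $y_*$. Otherwise pay $\nu$ and leave $d_t=d_{t-1}$. By induction the page on the first level has relative frequency at least $y_*$ for all $t\ge1$. Consequently $\eta_t\notin d_t$ exactly when $f_{\eta_t}(t)\ge y_*t$.

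By symmetry we may assume $p_2=y\le1/2$. Then $P(f_1(t)<y_*t)\le Ce^{-t/C}$. Using (9) with $H=\nu-\mu$, we find, uniformly in $y$,

$$EY_{t+1}=\nu y-\Delta(y)P(d_t\ne d^*)+O(e^{-t/C}),$$

$$P(d_t\ne d^*)=y\,P(1+f_2(t-1)\ge y_*t)+O(e^{-t/C}).$$

Let $\beta_t$ equal $P(1+f_2(t-1)\ge y_*t)$ if $y\le y_*$, and the complementary probability otherwise. Lemma 3 gives $V_N\ge Ng(y)-C$. Hence

$$R_N-V_N\le2\mu y|y-y_*|\sum_{t=1}^N\beta_t+C.\tag{14}$$

Write $y=y_*+\theta\sqrt{y_*(1-y_*)/N}$. Hoeffding's inequality gives $\beta_t\le Ce^{-t(y-y_*)^2}$, so the right side of (14) is at most $C\sqrt N/|\theta|+C$. For bounded $\theta$, the Berry–Esseen theorem shows that this right side, divided by $\sqrt N$, converges uniformly to

$$2\mu\,y_*^{3/2}(1-y_*)^{1/2}\,|\theta|\int_0^1\Phi(-|\theta|\sqrt s)\,ds.$$

Taking the maximum over $\theta$ gives the constant in (10). ∎

*Remark.* Take two pages, $a=0$ and $b=1$, and let the exchange cost $c$ grow. The deficiency is zero for $c\le1/2$. For $1/2<c<1$ it is asymptotic to $\kappa(2c-1)^{3/2}(2c)^{-1}\sqrt N$. It is zero again at $c=1$, and for $c>1$ it is asymptotic to $\kappa_0(c-1)^{2/3}N^{1/6}$. The coefficient of $\sqrt N$ tends to $\kappa/2$ as $c\uparrow1$, although LFU is exactly optimal at $c=1$.
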